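# The Exact Order of the Error in Finite de Finetti Theorems for Linear Models and Symmetry Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that n random vectors in $\mathbb R^p$ have the symmetries of a normal fixed effects linear model whose covariance matrix is invariant under a closed group $G\subseteq O_p$. We determine, up to absolute constants, how far the law of k of the vectors can be from the nearest mixture of such normal models. If the k observations leave at least one residual degree of freedom, the largest variation distance has order $\min\{1,\ k\sqrt D/N+\sqrt p\,\kappa\}$. Otherwise it is zero. Here $N\ge1$ is the number of residual degrees of freedom of all n observations, D is the number of covariance parameters, and κ is an explicit function of the design. This sharpens the linear model theorems of Diaconis, Eaton and Lauritzen, and answers their question about general symmetry groups.

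## 1. Introduction

A finite de Finetti theorem says that a small part of a symmetric experiment is nearly a mixture of standard models. Diaconis, Eaton and Lauritzen (1990), cited below as DEL, proved such theorems for normal linear models, with upper bounds on the error. This paper finds the order of the worst case error for every fixed effects design and every group symmetry model for the covariance. We begin with a special case.

Throughout, $\|P-Q\|=2\sup_B|P(B)-Q(B)|$ is variation distance and $|\cdot|$ is the Euclidean norm of a vector or matrix. We write $a\asymp b$ if the ratio lies between two positive absolute constants.

**Example 1.1.** Consider a random $K_1\times K_2$ table whose law is preserved by all orthogonal maps that fix every additive table $(\alpha_i+\beta_j)$. Only a $k_1\times k_2$ corner is observed. Compare the law of the corner with all mixtures, over $\alpha,\beta,\sigma$, of the models
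$$Y_{ij}=\alpha_i+\beta_j+\epsilon_{ij},\qquad \epsilon_{ij}\ \text{iid } N(0,\sigma^2).$$
Let Δ be the supremum, over invariant laws, of the distance to this set of mixtures.

**Theorem 1.1.** *If $2\le k_1\le K_1$ and $2\le k_2\le K_2$, then*
$$\Delta\asymp\min\Big\{1,\ \frac{k_1\sqrt{k_2}}{K_1}+\frac{k_2\sqrt{k_1}}{K_2}\Big\}.$$

For a square corner of a square table, $\Delta\to0$ if and only if $k_1=o(K_1^{2/3})$. The bound in Example 3.2 of DEL requires $k_1=o(K_1^{1/2})$.

### 1.1 The Main Result

Let G be a closed subgroup of $O_p$, and let $\mathcal C$ be the algebra of real $p\times p$ matrices commuting with G. Let $\phi(G)$ be the set of non-negative definite members of $\mathcal C$. Let D be the dimension of the space of symmetric members of $\mathcal C$.

Write $\mathcal G_N$ for the closed group of transformations of $N\times p$ matrices generated by left multiplication by $O_N$ and by the action of G on individual rows. This is the group of Section 5 of DEL.

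Let $M\subset\mathbb R^n$ be a subspace of codimension $N\ge1$, with orthogonal projection $P_M$. Let the columns of Ψ be an orthonormal basis of $M^\perp$. Each $n\times p$ matrix is $y=P_My+\Psi x$ with $x=\Psi'y$. The group $\mathcal G_N$ acts on y by moving x and keeping $P_My$ fixed. A law preserved by this action is called *invariant*. The notion does not depend on Ψ, and for trivial G it is the $O(M)$ invariance of DEL.

The observation is $\pi y$, where π is $k\times n$ and $\pi\pi'=I_k$. The normal models for it are
$$\gamma_\theta=N(\xi,I_k\otimes\Sigma),\qquad \theta=(\xi,\Sigma)\in\Theta,$$
where Θ consists of the pairs in which ξ has columns in $\pi M$ and $\Sigma\in\phi(G)$. Let $\mathcal S$ be the set of all mixtures of these laws, and put
$$\Delta=\sup_{P\text{ invariant}}\ \inf_{S\in\mathcal S}\|\pi P-S\|.$$

The design enters through $H=\pi P_M\pi'$, whose range is $\pi M$. Denote its eigenvalues by $1\ge h_1\ge\dots\ge h_k\ge0$. Exactly $f=k-\dim\pi M$ of them vanish. Define $\kappa\ge0$ by
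$$\kappa^2=\min_{t\ge0}\Big\{ft^2+\sum_{a=1}^k(h_a-t)_+^2\Big\}.\tag{1.1}$$

**Theorem 1.2.** *There is an absolute constant $c>0$ such that, for all $n,k,p,G,M,\pi$ as above with $f\ge1$,*
$$c\,\min\Big\{1,\ \frac{k\sqrt D}{N}+\sqrt p\,\kappa\Big\}\ \le\ \Delta\ \le\ 10\,\frac{k\sqrt D}{N}+4\sqrt p\,\kappa .$$
*If $f=0$, then $\Delta=0$.*

The last statement is immediate, because for $f=0$ every point mass is a $\gamma_\theta$. Replacing π by $O\pi$ for a suitable $O\in O_k$, we assume in all proofs that $H=\operatorname{diag}(h_1,\dots,h_k)$. The letter Z denotes a $k\times p$ matrix of independent standard normals, and γ is its law.

Section 2 gives general tools for lower bounds. Section 3 describes symmetry models and their orbits. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 contains examples, including Theorem 1.1. Estimates for random matrices are in Appendix A, and the orbits of $\mathcal G_N$ are identified in Appendix B.

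### 1.2 Historical Notes

Infinite forms of these theorems go back to Freedman (1963), Dawid (1977) and Smith (1981). Diaconis and Freedman (1987, 1988) obtained the rate $k/n$ for spheres and for one parameter exponential families, and studied its sharpness.

For $p=1$, Theorem 3.1 of DEL bounds Δ by a term of order $k/N$ plus $2[\det(I-H)^{-1/2}-1]$. The second term is at least $\operatorname{tr}H$. We have $\kappa\le|H|\le\operatorname{tr}H$, and both ratios can be arbitrarily large. DEL also treat several groups G. They ask whether the mixing measure can always be carried by $\phi(G)$, and they leave this open even for the permutations of three coordinates.

The matrix estimate of DEL has since been improved. Following Jiang (2006), Jiang and Ma (2019) and Stewart (2020) showed that a $k\times p$ block of a uniform element of $O_N$ is asymptotically normal in variation distance if $kp=o(N)$. Jiang and Ma also showed that this fails if $kp/N$ has a positive limit, and remarked that their method extends to unitary and symplectic matrices. Zhao (2026) derives an explicit entropy bound for unitary blocks from their density, which is also our starting point in Appendix A. Devroye, Mehrabian and Reddad (2018) showed that the distance between two centered normal laws is governed by a Frobenius norm.

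Inserted into the argument of DEL, these results give $\Delta\to0$ when G is trivial and $kp/N+\sqrt p\,|H|\to0$. Their lower bounds concern one specified normal law. They do not prevent a mixture from doing much better, and Example 6.2 shows that this happens. The new parts of Theorem 1.2 are the lower bound against all mixtures with a constant free of every dimension, the quantity κ, and the treatment of arbitrary G.

The averaging over orbits in Section 4 is the method of DEL. We do not treat their random effects model, and we make no attempt to obtain a good value of c.

## 2. A General Argument for Lower Bounds

Both lower bounds in Section 5 have two stages. First, an approximation with error δ is applied j times in succession. This gives an approximation with error $j\delta$ in a problem where the discrepancy has become large. Second, a polynomial test shows that the error in that problem is at least a constant. Here are the tools.

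We use Gaussian hypercontractivity (Janson (1997), Chapter 5): if Q is a polynomial of degree at most d in jointly normal variables, then
$$E|Q|^4\le 9^d\,(E|Q|^2)^2.\tag{2.1}$$
Minkowski's inequality, applied to $|Q|^2=\sum Q_i^2$, extends (2.1) to vector valued Q. Consequently
$$E\min(|Q|^2,L)\ge u-\frac{9^du^2}{4L}\qquad\text{if }L>0\text{ and }0\le u\le E|Q|^2.\tag{2.2}$$
To see this, shrink Q until $E|Q|^2=u$, and use $\min(x,L)\ge x-x^2/(4L)$.

**Proposition 2.1.** *Let P be a probability on a Euclidean space. Let T be a polynomial of degree at most four with $E_PT=0$ and $E_PT^2\le1$. Let $S=\int\gamma_\theta\,\nu(d\theta)$ be a mixture of normal laws, each with $E_\theta T\ge0$. Then*
$$\|P-S\|\ge 9^{-5}q^4,\qquad\text{where } q=\int\min(1,E_\theta T)\,\nu(d\theta).$$

**Proof.** Assume $q>0$. Put $L=9^5/(2q^2)$ and $\psi=\min\{(1+qT)^2,L\}$. Then $E_P\psi\le1+q^2$. Apply (2.2) under $\gamma_\theta$ to $Q=1+qT$, with $u=1+2q\min(1,E_\theta T)\le3$. This gives $E_\theta\psi\ge u-q^2/2$. Hence $E_S\psi-E_P\psi\ge q^2/2$, while $0\le\psi\le L$. □

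The next lemma will show that a certain random walk spreads out. It is a symmetrization argument of the usual kind and needs no moment assumptions.

**Lemma 2.2.** *Let $u_1,\dots,u_4$ be random vectors such that, for each l, $(u_1,\dots,u_{l-1},-u_l)$ has the law of $(u_1,\dots,u_l)$. If x is fixed and $|x|\le r$, then*
$$E\min\{|x+u_1+\dots+u_4|^2,\,32r^2\}\ge|x|^2+E\min\{|u_1|^2,r^2\}.$$

**Proof.** For all vectors z, v and all $L>0$,
$$\tfrac12\min(|z+v|^2,L)+\tfrac12\min(|z-v|^2,L)\ge\min(|z|^2+|v|^2,\,L/2).$$
Use this for $u_4,u_3,u_2,u_1$ in turn. The left side of the lemma is then at least $E\min(|x|^2+|u_1|^2,2r^2)$, which is at least the right side. □

## 3. Symmetry Models

We use the standard decomposition of a real orthogonal representation. See Andersson (1975) for its application to normal models. There is an isometry
$$\mathbb R^p\cong\bigoplus_i\mathbb F_i^{\,d_i\times s_i},\qquad \mathbb F_i\in\{\mathbb R,\mathbb C,\mathbb H\},$$
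with the following properties.

1. The linear span of G consists of all blockwise left multiplications by $d_i\times d_i$ matrices over $\mathbb F_i$.
2. $\mathcal C$ consists of all blockwise right multiplications by $s_i\times s_i$ matrices over $\mathbb F_i$. We write $u=(u_i)$ for $u\in\mathcal C$.
3. In both algebras, transposition corresponds to conjugate transposition, denoted by $*$.

Put $\beta_i=\dim_{\mathbb R}\mathbb F_i$ and $\ell_i=\beta_id_i$. Let Tr be the real part of the trace of a matrix over $\mathbb F_i$. For $u\in\mathcal C$ we have $\operatorname{tr}u=\sum\ell_i\operatorname{Tr}u_i$. Also $|u|^2=\sum|u|_i^2$, where $|u|_i^2=\ell_i\operatorname{Tr}u_i^*u_i$. Finally $D=\sum D_i$, where
$$D_i=s_i+\tfrac12\beta_is_i(s_i-1),\qquad \tfrac12s_i^2\le D_i\le2s_i^2,\qquad \beta_is_i^2\le4D_i.\tag{3.1}$$

For matrices x and z of the same size with p columns, define
$$\rho(x,z)=\tfrac12\int_Gg(x'z+z'x)g'\,dg,\qquad\rho(x)=\rho(x,x),$$
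where dg is Haar probability measure. Thus $\rho(x)\in\phi(G)$ is the orthogonal projection of $x'x$ on $\mathcal C$, and $\rho(xu)=u'\rho(x)u$ for $u\in\mathcal C$. If x has N rows, stacking their i-th components gives an $Nd_i\times s_i$ matrix $x_i$ over $\mathbb F_i$. Comparing inner products with elements of $\mathcal C$ gives
$$\rho(x)_i=x_i^*x_i/\ell_i.\tag{3.2}$$

DEL proposed ρ as a maximal invariant. This is correct once there are enough rows.

**Theorem 3.1.** *Suppose $N\ge2$ and $Nd_i>s_i$ for all i, as holds when $N>p$. Then two $N\times p$ matrices lie in the same $\mathcal G_N$ orbit if and only if they have the same value of ρ.*

The proof is in Appendix B, with an example showing that some restriction on N is needed.

Let $Z^{(N)}$ be an $N\times p$ standard normal matrix, and set
$$W=\rho(Z^{(N)})/N,\qquad X^{(N)}=Z^{(N)}W^{-1/2},\qquad X=(I_k,0)X^{(N)}.\tag{3.3}$$

**Proposition 3.2.** *Suppose $\epsilon=k\sqrt D/N\le1/5$. Then:*

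*(i) $X^{(N)}$ is well defined and independent of W.*

*(ii) The invariant probability on the orbit of any x is the law of $X^{(N)}(\rho(x)/N)^{1/2}$.*

*(iii) $\|\mathcal L(X)-\gamma\|\le10\epsilon$.*

**Proof.** Since $s_i\le\sqrt{2D}<N$, the matrix W is almost surely invertible and Theorem 3.1 applies. By (3.2), the blocks $(N\ell_i)^{-1/2}X^{(N)}_i$ are the orthonormal factors in the polar decompositions of independent standard normal matrices over the $\mathbb F_i$. They are therefore independent uniform frames, independent of W. This proves (i).

The law in (ii) is invariant and is carried by the level set $\{\rho=\rho(x)\}$. That set is a single orbit, which proves (ii).

For (iii), note that
$$Nd_i-kd_i-s_i-1\ge Nd_i\big(1-(2+\sqrt2)\epsilon\big)\ge0.3\,Nd_i.$$
By Proposition A.1 and (3.1), the relative entropy of $\mathcal L(X)$ with respect to γ is at most
$$\sum_i\frac{3\beta_ik^2s_i^2}{4(0.3N)^2}\le34\epsilon^2.$$
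Pinsker's inequality bounds the distance by $\sqrt{68}\,\epsilon$. □

We need one more formula. Let $\{e_\alpha:\alpha\in\mathcal I_i\}$ be an orthonormal basis for the symmetric elements of $\mathcal C$ supported on block i. For symmetric $u,v\in\mathcal C$, define $b_i(u,v)=\sum_{\alpha\in\mathcal I_i}\operatorname{tr}(e_\alpha ue_\alpha v)$. Then
$$b_i(u,v)=\frac{\beta_i}2\operatorname{Tr}u_i\operatorname{Tr}v_i+\Big(1-\frac{\beta_i}2\Big)\operatorname{Tr}(u_iv_i).\tag{3.4}$$
The sum does not depend on the basis, so it suffices to check (3.4) for diagonal $u_i$. Use the basis $E_{aa}/\sqrt{\ell_i}$ and $(qE_{ab}+\bar qE_{ba})/\sqrt{2\ell_i}$, $a<b$, where q runs over the standard units of $\mathbb F_i$. The first kind contributes $\operatorname{Tr}(u_iv_i)$. The second kind contributes $\frac{\beta_i}2[\operatorname{Tr}u_i\operatorname{Tr}v_i-\operatorname{Tr}(u_iv_i)]$.

The last coefficient in (3.4) is negative only if $\beta_i=4$, and then $\ell_i\ge4$. Hence
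$$b_i(I,I)=D_i,\qquad b_i(u,u)\ge-\tfrac14|u|_i^2,\tag{3.5}$$
$$\tfrac12(\operatorname{Tr}u_i)^2\le b_i(u,u)\le2(\operatorname{Tr}u_i)^2\qquad\text{for }u\in\phi(G).\tag{3.6}$$

## 4. The Multivariate Linear Model: Upper Bounds

In DEL a single mixing measure serves for all projections. Part (a) below keeps this feature. In part (b) the mixing measure is adapted to π.

**Theorem 4.1.** *Let P be invariant.*

*(a) There is a mixture Q of laws $N(\xi,I_n\otimes\Sigma)$, with the columns of ξ in M and $\Sigma\in\phi(G)$, such that for all k and π,*
$$\|\pi P-\pi Q\|\le10k\sqrt D/N+2\sqrt p\,|H|.$$

*(b) For each π with $f\ge1$, there is $S\in\mathcal S$ with*
$$\|\pi P-S\|\le10k\sqrt D/N+4\sqrt p\,\kappa.$$

**Proof.** Let Y have law P, and put $\Sigma=\rho(\Psi'Y)/N$. Take the law of $(P_MY,\Sigma)$ as the mixing measure of Q. We may assume $\epsilon=k\sqrt D/N\le1/5$, since otherwise both bounds exceed 2.

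Apply an independent uniform element of $\mathcal G_N$ to Y. By Proposition 3.2(ii), P is the law of $P_MY+\Psi X^{(N)}\Sigma^{1/2}$, with $X^{(N)}$ independent of Y. Since $(\pi\Psi)(\pi\Psi)'=I-H$, we can write $\pi\Psi=(I-H)^{1/2}(I_k,0)O$ with $O\in O_N$. Therefore
$$\pi P=\mathcal L\big(\pi P_MY+(I-H)^{1/2}X\,\Sigma^{1/2}\big).\tag{4.1}$$
Replacing X by Z changes this law by at most $10\epsilon$. Replacing $(I-H)^{1/2}Z$ by Z changes it by at most a further $2\sqrt p\,|H|$, by Proposition A.2. This proves (a).

For (b) we may assume $\kappa\le1/2$. Let t attain the minimum in (1.1), so that $t\le1/2$. Let V be diagonal, with entries $1-\min(h_a,t)$ where $h_a>0$, and $1-t$ where $h_a=0$. Proposition A.2 gives
$$\|\mathcal L((I-H)^{1/2}Z)-\mathcal L(V^{1/2}Z)\|\le\frac{2\sqrt p\,\kappa}{1-t}\le4\sqrt p\,\kappa.$$
The matrix $V-(1-t)I$ is non-negative definite with range in $\pi M$. So $V^{1/2}Z$ has the law of $\sqrt{1-t}\,Z$ plus an independent matrix with columns in $\pi M$. Thus the law of $\pi P_MY+V^{1/2}Z\Sigma^{1/2}$ belongs to $\mathcal S$. □

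## 5. The Multivariate Linear Model: Lower Bounds

Assume $f\ge1$ throughout this section. Propositions 5.1 and 5.4, together with Theorem 4.1(b), prove Theorem 1.2. We note that
$$h_1/\sqrt2\le\kappa,\qquad \sqrt{f/k}\,|H|\le\kappa\le|H|.\tag{5.1}$$
The lower bounds on κ follow from $h_a\le t+(h_a-t)_+$ and the Cauchy–Schwarz inequality. The upper bound comes from $t=0$.

### 5.1 The Effect of the Design

**Proposition 5.1.** $\Delta\ge9^{-5}8^{-4}\min\{1,\sqrt p\,\kappa\}$.

**Proof.** Assume $H\ne0$. Let $Y_j=(I-H)^{j/2}Z$, and let $\delta_j$ be the distance from $\mathcal L(Y_j)$ to $\mathcal S$. The law of $\Psi Z^{(N)}$ is invariant and projects to $\mathcal L(Y_1)$. Hence $\Delta\ge\delta_1$.

We claim that $\delta_j\le j\delta_1$. Suppose $Y_1$ is within δ in law of $\xi+Z\Sigma^{1/2}$, and $Y_j$ is within $\tilde\delta$ of $\tilde\xi+Z\tilde\Sigma^{1/2}$. Here the two random parameters and Z are independent. Then $Y_{j+1}$ is within δ of $(I-H)^{j/2}\xi+Y_j\Sigma^{1/2}$, and this is within $\tilde\delta$ of
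$$(I-H)^{j/2}\xi+\tilde\xi\Sigma^{1/2}+Z\tilde\Sigma^{1/2}\Sigma^{1/2}.$$
The last law is in $\mathcal S$. So $\delta_{j+1}\le\delta_1+\delta_j$, which proves the claim.

The minimizer t in (1.1) satisfies $ft=\sum(h_a-t)_+$. Put $w_a=(h_a-t)_+$ if $h_a>0$, and $w_a=-t$ otherwise. Then
$$\sum w_a=0,\qquad\sum w_a^2=\sum w_ah_a=\kappa^2.$$
Let $Q(y)=\sum w_a|y_a|^2$, where the $y_a$ are the rows of y. For $\theta\in\Theta$ we have $\xi_a=0$ whenever $w_a<0$, so $E_\theta Q=\sum w_a|\xi_a|^2\ge0$.

Put $v=\sqrt{2p}\,\kappa$ and $j=\max(1,\lfloor1/v\rfloor)$. Then $jv\ge1/2$. Also $jh_1\le1$ by (5.1), so that $1-(1-h_a)^j\ge jh_a/2$. It follows that
$$EQ(Y_j)\le-jp\kappa^2/2\le-v/8,\qquad\operatorname{Var}Q(Y_j)\le v^2.$$
Proposition 2.1, with $T=(Q-EQ(Y_j))/v$, gives $\delta_j\ge9^{-5}8^{-4}$. Finally $1/j\ge\min(1,v)$. □

### 5.2 A Polynomial Test

For $\theta=(\xi,\Sigma)\in\Theta$, define
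$$A=\rho(\xi)/k,\qquad C=C(\theta)=\Sigma+A,\qquad F(\theta)=D^{-1/2}\Big\{k|C-I|^2+\sum_i(\operatorname{Tr}A_i)^2\Big\}.$$
If θ is random, $E\gamma_\theta$ denotes the corresponding mixture.

**Lemma 5.2.** *There is an absolute constant $c_1\in(0,1]$ such that $\|E\gamma_\theta-\gamma\|\ge c_1$ for every random $\theta\in\Theta$ with $\Pr\{F(\theta)>2^{-14}\}\ge1/4$.*

**Proof.** By Proposition 2.1, it suffices to find a polynomial T of degree at most four with
$$E_\gamma T=0,\qquad E_\gamma T^2\le1,\qquad E_\theta T\ge F(\theta)/350\quad\text{for all }\theta\in\Theta.\tag{5.2}$$

Put $\Xi=\rho(y)-kI$ and
$$U_i=k^{-1}\big\{|\Xi|_i^2-4b_i(\Xi,I)\big\}-2D_i.$$
This is a blockwise relative of the familiar statistics for testing $\Sigma=I$; see Ledoit and Wolf (2002).

Under $\gamma_\theta$, the mean of Ξ is $k(C-I)$. The quadratic form $\operatorname{tr}(\Xi e_\alpha)$ has variance
$$2k\operatorname{tr}(e_\alpha\Sigma e_\alpha\Sigma)+4k\operatorname{tr}(e_\alpha\Sigma e_\alpha A).$$
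Here $\xi'\xi$ has been replaced by its projection $kA$, which is allowed because $e_\alpha\Sigma e_\alpha\in\mathcal C$. The sum of these variances over $\mathcal I_i$ is $2k\{b_i(C,C)-b_i(A,A)\}$. By (3.5) and (3.6),
$$\begin{aligned}E_\theta U_i&=k|C-I|_i^2+2b_i(C-I,C-I)-2b_i(A,A)\\&\ge\tfrac k2|C-I|_i^2-4(\operatorname{Tr}A_i)^2.\end{aligned}\tag{5.3}$$

Under γ, $\operatorname{tr}(\Xi e_\alpha)$ is the double Wiener–Itô integral $\mathbf I_2(\hat e_\alpha)$, where $\hat e_\alpha=I_k\otimes e_\alpha$. The product formula
$$\mathbf I_2(e)^2=\mathbf I_4(e\otimes e)+4\mathbf I_2(e^2)+2\operatorname{tr}e^2$$
shows that $U_i=k^{-1}\mathbf I_4(\sum_{\alpha\in\mathcal I_i}\hat e_\alpha\otimes\hat e_\alpha)$. The kernel has squared norm $k^2D_i$. So $E_\gamma U_i=0$ and $E_\gamma U_i^2\le24D_i$.

It remains to offset the negative term in (5.3). Since $f\ge1$, the last row of ξ is zero. Let $y_{ai}$ be the component of row a in block i, and put
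$$\hat A_i=\ell_i^{-1}\Big(k^{-1}\sum_a|y_{ai}|^2-|y_{ki}|^2\Big),\qquad\lambda_i=2(1-k^{-1})/\ell_i.$$
Then $E_\theta\hat A_i=\operatorname{Tr}A_i$. By independence of the rows,
$$\operatorname{Var}_\theta\hat A_i\ge\lambda_i\operatorname{Tr}\Sigma_i^2\ge\lambda_i(2\operatorname{Tr}\Sigma_i-s_i),$$
with equality throughout under γ. Therefore
$$V_i=\hat A_i^2-\lambda_i\big(2|y_{ki}|^2/\ell_i-s_i\big)$$
satisfies $E_\theta V_i\ge(\operatorname{Tr}A_i)^2$ and $E_\gamma V_i=0$.

By (2.1), the first term of $V_i$ has $L^2(\gamma)$ norm at most $18s_i$. The second has norm at most $6s_i$. By (3.1), $U_i+5V_i$ has norm at most $175\sqrt{D_i}$. The blocks are independent under γ, so
$$T=\frac1{175\sqrt D}\sum_i(U_i+5V_i)$$
satisfies (5.2). □

Call block i *thin* for Σ if more than $s_i/4$ of the $s_i$ eigenvalues of $\Sigma_i$ are below $1/2$. Call Σ *regular* if the sum of $D_i$ over its thin blocks is at most $D/8$.

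**Lemma 5.3.** *If $F(\xi,\Sigma)\le2^{-14}$, then Σ is regular.*

**Proof.** Since Σ and A are non-negative definite, $\operatorname{Tr}\Sigma_i^2\le\operatorname{Tr}C_i^2$. For a thin block this gives
$$s_i/16<\operatorname{Tr}(\Sigma_i-I)^2\le\operatorname{Tr}(C_i-I)^2+2\operatorname{Tr}A_i.$$
Hence $k|C-I|_i^2+(\operatorname{Tr}A_i)^2\ge2^{-12}s_i$. Summing over thin blocks gives $\sum s_i\le\sqrt D/4$. Then $\sum D_i\le2(\sum s_i)^2\le D/8$. □

### 5.3 The Effect of a Finite Extension

**Proposition 5.4.** $\Delta\ge2^{-19}c_1\min\{k\sqrt D/N,\ c_1/40\}$.

A good approximation to a projected orbit will give an approximation to γ by a mixture whose parameter contains Wishart noise. Repeated use of this approximation drives a random walk on Θ. Each step changes the mixture very little, but the noise accumulates until Lemma 5.2 detects it.

**Proof.** *Step 1: the invariant law.* Put $N_1=\max\{N,\lceil20k\sqrt D/c_1\rceil\}$ and $\epsilon=k\sqrt D/N_1$. Then
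$$\min\{k\sqrt D/N,\ c_1/40\}\le\epsilon\le c_1/20.$$
Define W and X by (3.3), with $N_1$ in place of N. The law P of $\Psi(I_N,0)X^{(N_1)}$ is invariant. As in (4.1), $\pi P=\mathcal L((I-H)^{1/2}X)$.

Let $\theta_\circ=(\xi_\circ,\Sigma_\circ)$ be any random element of Θ, and put $\delta=\|\pi P-E\gamma_{\theta_\circ}\|$. We show that $\delta\ge2^{-19}c_1\epsilon$. We may assume $\delta<c_1/2$.

Let η have the law of $H^{1/2}Z$, and let O be uniform on the group $\mathcal C\cap O_p$. Take $\theta_\circ,W,O,\eta$ independent of each other and of X. By Proposition 3.2(iii), the law of $(I-H)^{1/2}X+\eta$ is within $10\epsilon$ of γ. So
$$\|E\gamma_{(\xi_\circ+\eta,\Sigma_\circ)}-\gamma\|\le\delta+10\epsilon<c_1.$$
Lemmas 5.2 and 5.3 now give
$$\Pr\{\Sigma_\circ\text{ is regular}\}\ge3/4.\tag{5.4}$$

Put $R=W^{1/2}O$. By Proposition 3.2(i), $XR$ has law γ. So the random map $y\mapsto yR+\eta$ carries $\pi P$ exactly to γ. Applying the same map to the mixture gives
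$$\|E\gamma_{(\zeta,\Lambda)}-\gamma\|\le\delta,\qquad\text{where }\ \zeta=\xi_\circ R+\eta,\quad\Lambda=R'\Sigma_\circ R.\tag{5.5}$$

*Step 2: two coupled walks.* We define a Markov chain of pairs $\theta=(\xi,\Sigma)$, $\tilde\theta=(\tilde\xi,\tilde\Sigma)$, both starting at $(0,I)$. Given the current pair, intersect the spectral subspaces of Σ and $\tilde\Sigma$ for the interval $[1/2,\infty)$. Let Π be the orthogonal projection on the intersection, and put $B=\Pi/\sqrt2$. Then $B\in\mathcal C$, $B^2\le\Sigma$ and $B^2\le\tilde\Sigma$.

Using a fresh copy of $(\theta_\circ,W,O,\eta)$, move θ to
$$\theta^+=\big(\xi+\zeta B,\ \Sigma-B^2+B\Lambda B\big)\in\Theta.$$
Move $\tilde\theta$ by the same rule, with the same B and a second independent copy, marked by tildes.

For a fixed current pair, consider the random map $y\mapsto\xi+yB+Z(\Sigma-B^2)^{1/2}$. It carries γ to $\gamma_\theta$, and it carries $E\gamma_{(\zeta,\Lambda)}$ to $E\gamma_{\theta^+}$. So (5.5) gives $\|E\gamma_{\theta^+}-\gamma_\theta\|\le\delta$, and likewise for $\tilde\theta$.

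Freeze the chain at the first time τ at which $F(\theta)$ or $F(\tilde\theta)$ exceeds $2^{-14}$. Write $\theta(j),\tilde\theta(j)$ for the frozen chain at time j. Adding the one step errors gives
$$\|E\gamma_{\theta(j)}-\gamma\|\le j\delta,\qquad\|E\gamma_{\tilde\theta(j)}-\gamma\|\le j\delta.\tag{5.6}$$

*Step 3: the difference of the walks.* Put $r^2=\sqrt D/k$. Fix a current pair before time τ, and let $x=C(\theta)-C(\tilde\theta)$. Then $|x|\le r$, and both Σ and $\tilde\Sigma$ are regular. With $C_\circ=C(\theta_\circ)$, the increment of x is $u_1+u_2+u_3+u_4$, where
$$\begin{aligned}
u_1&=B(R'C_\circ R-\tilde R'\tilde C_\circ\tilde R)B,\\
u_2&=k^{-1}B\{\rho(\eta)-\rho(\tilde\eta)\}B,\\
u_3&=2k^{-1}B\{\rho(\xi_\circ R,\eta)-\rho(\tilde\xi_\circ\tilde R,\tilde\eta)\}B,\\
u_4&=2k^{-1}\{\rho(\xi,\zeta B)-\rho(\tilde\xi,\tilde\zeta B)\}.
\end{aligned}$$
Each operation below preserves the joint law of the fresh variables. The l-th one changes the sign of $u_l$ and fixes $u_1,\dots,u_{l-1}$.

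1. Exchange the two copies.
2. Exchange η and $\tilde\eta$ only.
3. Change the signs of η and $\tilde\eta$.
4. Change the signs of $O,\tilde O,\eta,\tilde\eta$.

By Lemma 2.2, one step increases the expectation of $\min(|x|^2,32r^2)$ by at least $E\min(|u_1|^2,r^2)$.

*Step 4: the size of a step.* We show that
$$E\min(|u_1|^2,r^2)\ge2^{-12}\epsilon r^2.\tag{5.7}$$
The singular value decomposition in each block shows that $W^{1/2}C_\circ W^{1/2}$ and $C_\circ^{1/2}WC_\circ^{1/2}$ are conjugate by an element of $\mathcal C\cap O_p$. Since O is uniform and independent of both, the law of $u_1$ is unchanged if $BR'C_\circ RB$ is replaced by
$$J'WJ,\qquad J=C_\circ^{1/2}OB.$$

Make this replacement, and condition on everything except W. Now $u_1$ is a polynomial of degree two in $Z^{(N_1)}$. The coordinates of W in the basis $(e_\alpha)$ are uncorrelated, with variance $2/N_1$. By (3.6), the conditional mean of $|u_1|^2$ is at least
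$$\frac2{N_1}\sum_\alpha|J'e_\alpha J|^2=\frac2{N_1}\sum_ib_i(JJ',JJ')\ge\frac1{N_1}\sum_i\big(\operatorname{Tr}(JJ')_i\big)^2.\tag{5.8}$$

Suppose $\Sigma_\circ$ is regular. Consider the blocks that are thin for none of $\Sigma,\tilde\Sigma,\Sigma_\circ$. Their $D_i$ sum to at least $5D/8$. In such a block, $\Pi_i$ has rank at least $s_i/2$. Also $(C_\circ)_i$ dominates one half of a projection of rank at least $3s_i/4$. Two projections with these ranks have a product of trace at least $s_i/4$. Hence
$$\operatorname{Tr}(JJ')_i=\tfrac12\operatorname{Tr}(C_\circ O\Pi O')_i\ge s_i/16.$$
By (3.1), the right side of (5.8) is at least $2^{-10}D/N_1=2^{-10}\epsilon r^2$.

Apply (2.2) with this value of u, with $d=2$ and $L=r^2$. The conditional mean of $\min(|u_1|^2,r^2)$ is at least $2^{-11}\epsilon r^2$. Together with (5.4), this proves (5.7).

*Step 5: conclusion.* Summing the increases over the first j steps gives
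$$32r^2\ge2^{-12}\epsilon r^2\,j\,\Pr\{\tau>j\}.$$
For $j=\lceil2^{18}/\epsilon\rceil$ it follows that $\Pr\{\tau\le j\}\ge1/2$. So at least one of $F(\theta(j))$ and $F(\tilde\theta(j))$ exceeds $2^{-14}$ with probability at least $1/4$. By Lemma 5.2 and (5.6), $j\delta\ge c_1$. Hence $\delta\ge2^{-19}c_1\epsilon$. □

## 6. Some Standard Models

In the first three examples $p=D=1$.

**Example 6.1: Two way layout.** In Example 1.1, put $u_i=k_i/K_i$. Here $k=k_1k_2$, $N=(K_1-1)(K_2-1)$, and
$$I-H=(I_{k_1}-\mathbf 1\mathbf 1'/K_1)\otimes(I_{k_2}-\mathbf 1\mathbf 1'/K_2).$$
The nonzero eigenvalues of H are $u_1$ with multiplicity $k_2-1$, $u_2$ with multiplicity $k_1-1$, and $u_1+u_2-u_1u_2$. Since $f=(k_1-1)(k_2-1)\ge k/4$, (5.1) gives
$$\kappa\asymp|H|\asymp u_1\sqrt{k_2}+u_2\sqrt{k_1}.$$
This dominates $k/N\le4u_1u_2$ up to a constant, and Theorem 1.1 follows. □

**Example 6.2: One way layout.** Take g groups, each of size $m\ge2$ and each with its own mean. Observe two members of the first group and one member of every other group. The eigenvalues of H are $2/m$, then $1/m$ repeated $g-1$ times, and a single 0.

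The choice $t=2/m$ and (5.1) give $\kappa\asymp1/m$. Also $k/N\le4/m$. So $\Delta\asymp1/m$ for every g, although $|H|\ge\sqrt g/m$ and $\operatorname{tr}H\ge g/m$. Thus κ cannot be replaced by $|H|$ in Theorem 1.2. □

**Example 6.3: Simple linear regression.** Suppose $x_1,\dots,x_n$ are not all equal and have mean $\bar x$. Observe the first $k\ge3$ responses. Then H has rank at most two, so $\kappa\asymp\operatorname{tr}H$ by (5.1). Since $k/N\le3k/n\le3\operatorname{tr}H$,
$$\Delta\asymp\operatorname{tr}H=\frac kn+\frac{\sum_{a\le k}(x_a-\bar x)^2}{\sum_{a\le n}(x_a-\bar x)^2}.$$
This is a two sided form of Theorem 1.1 of DEL. □

**Example 6.4: Covariance models.** Observe the first k of n vectors, with $M=\{0\}$. Then $\Delta\asymp\min\{1,k\sqrt D/n\}$. In particular:

| G | Covariance | Order of Δ |
|---|---|---|
| trivial | arbitrary | $\min\{1,kp/n\}$ |
| sign changes | diagonal | $\min\{1,k\sqrt p/n\}$ |
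| permutations, $p\ge2$ | intraclass | $k/n$ |

In the diagonal case, the bound in Theorem 5.1 of DEL is at least $kp/n$. The intraclass case with $p\ge3$ is the one they left open.

Now allow an unknown common mean vector, and let $k\ge2$. Then H has the single nonzero eigenvalue $k/n$, and
$$\Delta\asymp\min\{1,\ (k/n)\sqrt{D+p}\}.$$
The number $D+p$ is the dimension of the normal model. □

## Appendix A: Bounds on Entropy and Variation Distance

In this appendix π is the usual constant and primes denote derivatives.

**Proposition A.1.** *Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension β. Let U be an $r\times s$ block of a uniform $n\times n$ unitary matrix over $\mathbb F$, where $n>r+s+1$. The relative entropy of the law of U with respect to the law with iid $N(0,1/(\beta n))$ real coordinates is at most*
$$\frac{3\beta r^2s^2}{4(n-r-s-1)^2}.$$

**Proof.** Put $\sigma=\beta n/2$, $a=\beta r/2$, $b=1+\beta(s-1)/2$, $w=\sigma-a-b$, and
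$$g(\sigma)=\sum_{j=0}^{s-1}\log\Gamma(\sigma-\beta j/2).$$
Let z be an $n\times s$ matrix over $\mathbb F$ with density proportional to $e^{-|z|^2}$. Then $V=z^*z$ has the Wishart density
$$c_{\beta,s}\,e^{-g(\sigma)}(\det V)^{\sigma-b}e^{-\operatorname{Tr}V},$$
where det is the product of the s eigenvalues (Forrester (2010), Chapter 3). In particular $E\log\det V=g'(\sigma)$.

Conditioning the first r rows of z on $V=I$ gives the known density of U:
$$\pi^{-as}e^{g(\sigma)-g(\sigma-a)}\det(I-u^*u)^w,\qquad u^*u<I.$$
We can also realize U as the first r rows of $zV^{-1/2}$. Then $\det(I-U^*U)$ is a ratio of two Wishart determinants, so its logarithm has mean $g'(\sigma-a)-g'(\sigma)$.

The normal density is $(\sigma/\pi)^{as}e^{-\sigma|u|^2}$, and $\sigma E|U|^2=as$. So the relative entropy equals
$$K(\sigma)=g(\sigma)-g(\sigma-a)-as\log\sigma+as-w\{g'(\sigma)-g'(\sigma-a)\}.$$
Regard $\sigma>a+b$ as a real variable. Stirling's formula gives $K(\sigma)\to0$ as $\sigma\to\infty$. Differentiation gives
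$$-K'(\sigma)=\frac{as}\sigma-w\{g''(\sigma-a)-g''(\sigma)\}.$$

Let $\omega(x)=\sinh(x)/x$ and $h=(a+b)/2$. We use the identities
$$(\log\Gamma)''(x)=\int_0^\infty\frac{te^{-xt}}{1-e^{-t}}\,dt,\qquad\frac1{\sigma w}=\int_0^\infty te^{-(\sigma-h)t}\omega(ht)\,dt.$$
Summing the geometric series in j, and writing $x=\beta t/4$, we obtain
$$-K'(\sigma)=asw\int_0^\infty te^{-(\sigma-h)t}\Big\{\omega(ht)-\frac{\omega(rx)\,\omega(sx)}{\omega(t/2)\,\omega(x)}\Big\}dt.\tag{A.1}$$

The function $\lambda(y)=\log\omega(y)=\sum_{j\ge1}\log(1+y^2/(j\pi)^2)$ increases on $[0,\infty)$. It has $\lambda(0)=\lambda'(0)=0$ and $\lambda''\le1/3$. Hence, for non-negative arguments,
$$\lambda(y)\le y^2/6,\qquad\lambda(y_1+y_2)\le\lambda(y_1)+\lambda(y_2)+y_1y_2/3.$$
Since $ht\le(r+s+1)x$ and $t/2\le2x$,
$$\lambda(ht)-\lambda(rx)-\lambda(sx)+\lambda(t/2)+\lambda(x)\le\frac{rs+r+s+3}3\,x^2\le2rsx^2.$$
So the expression in braces in (A.1) is at most $2rsx^2\omega(ht)\le\beta^2rs\,t^2e^{ht}/8$. This gives $-K'(\sigma)\le3\beta^3r^2s^2/(8w^3)$.

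Integrating from σ to ∞ yields $K(\sigma)\le3\beta^3r^2s^2/(16w^2)$. Finally, $w\ge\beta(n-r-s-1)/2$. □

The next bound is standard. A proof is included to fix the constant.

**Proposition A.2.** *Let P and Q be products of centered normal laws on the line. Suppose that in coordinate j the smaller variance is $1-u_j$ times the larger, where $0\le u_j\le1$. Then $\|P-Q\|\le2(\sum u_j^2)^{1/2}$.*

**Proof.** The squared Hellinger affinity in coordinate j is $2\sqrt{1-u_j}/(2-u_j)\ge1-u_j^2$. So the affinity α of the products satisfies $1-\alpha^2\le\sum u_j^2$. Now use $\|P-Q\|\le2\sqrt{1-\alpha^2}$. □

## Appendix B: The Maximal Invariant

**Proof of Theorem 3.1.** Left multiplication by $O_N$ preserves $x'x$. Also $\rho(x)$ is a sum of G invariant functions of the separate rows. So ρ is invariant under $\mathcal G_N$.

For the converse, let $\mathfrak g$ be the Lie algebra of the compact group $\mathcal G_N$. For distinct rows a and b, it contains $(E_{ab}-E_{ba})\otimes I$. Conjugating by an element $g\in G$ acting on row a shows that it contains
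$$E_{ab}\otimes g-E_{ba}\otimes g'.$$
This expression is linear in g, so g may be replaced by any element of the span of G. In particular, it may be a scalar $q\in\mathbb F_i$ times a matrix unit in a single block i.

Fix i, and use $\mu,\nu,\lambda$ to index the $Nd_i$ rows of $x_i$. We have shown that
$$J_{\mu\nu}(q)=qE_{\mu\nu}-\bar qE_{\nu\mu},$$
acting on block i alone, lies in $\mathfrak g$ whenever μ and ν come from different rows of x. If $\mu\ne\nu$ come from the same row of x, choose λ from another row. Then $J_{\mu\nu}(q)=[J_{\mu\lambda}(q),J_{\lambda\nu}(1)]$ also lies in $\mathfrak g$.

Diagonal matrices are obtained from
$$[J_{\mu\nu}(q),J_{\mu\nu}(r)]=(r\bar q-q\bar r)E_{\mu\mu}+(\bar rq-\bar qr)E_{\nu\nu}.$$
With $q=1$ and r imaginary, this is $2r(E_{\mu\mu}-E_{\nu\nu})$. With q and r orthonormal imaginary quaternions, it is $2qr(E_{\mu\mu}+E_{\nu\nu})$. Hence $\mathcal G_N$ contains the product over i of the groups $SO(Nd_i)$, $SU(Nd_i)$ or $Sp(Nd_i)$, according as $\mathbb F_i$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$.

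Now suppose $\rho(x)=\rho(y)$. By (3.2), $x_i^*x_i=y_i^*y_i$, so $y_i=U_ix_i$ for some unitary $U_i$ over $\mathbb F_i$. Since $Nd_i>s_i$, some line is orthogonal to all columns of $x_i$. In the real and complex cases, alter $U_i$ on this line so that its determinant is one. Then $(U_i)$ belongs to $\mathcal G_N$ and carries x to y. □

**Remark B.1.** For the permutation group with $p\ge2$ there are two blocks, both with $s_i=1$. So for every $N\ge2$, the two dimensional statistic $(|x|^2,|x\mathbf 1|^2)$ is a maximal invariant, as DEL conjectured.

**Remark B.2.** Theorem 3.1 can fail if N is too small. Let G be the fourth roots of unity acting on $\mathbb C^2=\mathbb R^4$, and let $N=2$. Then x is a $2\times2$ complex matrix. The quantity $(\det x)^4$ is invariant, but it is not a function of $x^*x$.
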